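\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sM}{\mathscr{M}}

\begin{document}

\title[Coherent Majorities Can Miss Every Measure]{Majorities Coherent up to Length $m$ Can Miss Every Measure by Order $1/m$, and No More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Moss and Pedersen showed that no bounded part of their coherence scheme characterizes the measurable finite social decision frames. Their examples fail only in how they break ties, since the counting measure gives every majority at least half of the weight. This note determines, up to a constant factor, how much worse such examples can be made. The \emph{defect} of a finite frame is the least $\varepsilon\ge0$ such that some probability measure gives every majority and every tie weight at least $\frac12-\varepsilon$. For every $m$ we construct a tie-free frame that has no coherence violation of length at most $m$, becomes measurable whenever its voters are merged into at most $m^{1/250}$ blocs, and has defect at least $c/m$, where $c>0$ is absolute. Conversely, every finite frame with no violation of length at most $m$ has defect at most $600/m$, whatever the number of voters. We also show that $\Theta(\log(1/\varepsilon))$ atomic predicates are necessary and sufficient for sound axioms in the Moss--Pedersen language to force defect at most $\varepsilon$, and that the worst additive distance of a $k$-trade robust simple game from weightedness is $\Theta(1/k)$.
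\end{abstract}

\maketitle

\section{Introduction}

A body of judgments about which blocs of a finite electorate are majorities is \emph{measurable} if it comes from a weighting of the voters. \citet{MPa} proved that measurability is equivalent to an infinite scheme of coherence conditions, one for each length of a sequence of blocs. \citet{MPb} then proved that the scheme cannot be truncated: there are non-measurable frames whose shortest violation is as long as one likes.

That theorem does not say how much is lost by truncating. Its frames agree with ordinary majority rule on every bloc that does not contain exactly half of the voters, so the counting measure misplaces no bloc by a positive amount. This is inherent in the method, which confines all violations to one hyperplane and breaks the ties on it. We ask how far from \emph{every} measure a frame without short violations can be. We measure the distance by the \emph{defect}: the amount by which, under the best probability measure, a majority or a tie can fall short of one half.

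The question belongs to the study of cancellation conditions begun by \citet{KPS} and \citet{Scott}, and it has a counterpart for simple games, where violations are called trades. Breaking ties on a hyperplane underlies the magic-square games of \citet{TZ95} and the frames of \citet{Blanco}. It also underlies the recent theorem of \citet{Han} that a shortest trade on $N$ voters can have length $N^{(1/2+o(1))N}$. Games built in this way are roughly weighted \citep{TZ99,GS}, which corresponds to defect zero. A multiplicative distance from rough weightedness was studied by \citet{GHS} and \citet{FK}. The work closest to ours is that of \citet{EH}, whose additive distance $\varepsilon^*$, when positive, is twice the defect for a constant-sum game. For games with no trade of length two, having $d$ classes of interchangeable players of size at least $n_{\min}$ each, they prove $\varepsilon^*\le(\log_2d+2)/n_{\min}$. They also give such games with $\varepsilon^*>0$. Their bound is informative only when all classes are large, and it does not exploit the absence of longer trades.

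Our main result is a construction (Theorem~\ref{thm:lower}). For every $m$ there is a tie-free frame with no violation of length at most $m$ and with defect at least $c/m$. It uses two weight vectors. The first classifies correctly all blocs near the boundary. The second classifies all other blocs correctly with a margin independent of $m$, and errs near the boundary by $O(1/m)$. The first vector forces every violation to contain a bloc far from the boundary. The second shows that order $m$ further blocs are needed to cancel it.

We then show that the construction is optimal up to the constant (Theorem~\ref{thm:upper}). Every finite frame with no violation of length at most $m$ has defect at most $600/m$. No assumption is made on the number of voters or on their symmetry. The same order holds for $\varepsilon^*$ over all simple games without short trades (Corollary~\ref{cor:games}).

Our methods also apply to axioms other than coherence instances. A sentence of the Moss--Pedersen language with $r$ atomic predicates sees only the frames obtained by merging the voters into at most $2^r$ blocs. Non-weighted games that become weighted after every merger are known \citep{CLS,Han}. Our frames combine positive defect with measurability after every merger into at most $m^{1/250}$ blocs. Together with a converse (Theorem~\ref{thm:merge}), this shows that axioms valid in all measurable frames need $\Theta(\log(1/\varepsilon))$ predicates to force defect at most $\varepsilon$ (Corollary~\ref{cor:logic}).

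\section{Frames, Coherence, and the Defect}

A \emph{frame} is a pair $\sM=(W,\cM)$, where $W$ is a finite non-empty set of voters and $\cM\subseteq2^W$ is the family of \emph{majorities}. We write $A^c=W\setminus A$. A bloc $A$ is a \emph{tie} if neither $A$ nor $A^c$ is a majority. Let $\cL$ be the family of all majorities and ties, so that
\begin{equation}\label{eq:comp}
A\notin\cL\ \Longrightarrow\ A^c\in\cM,\qquad\qquad A\notin\cM\ \Longrightarrow\ A^c\in\cL .
\end{equation}
The frame is \emph{tie-free} if exactly one bloc in each complementary pair is a majority. We encode blocs by the centered vectors
\[
\z_A=\ind A-\tfrac12\ind W ,
\]
which satisfy $\z_{A^c}=-\z_A$. Vectors are compared coordinatewise. The frame is \emph{measurable} if there is a vector $\mathbf w$ with positive entries such that $\cM=\{A:\mathbf w\cdot\z_A>0\}$. This is a finite system of rational inequalities, so it makes no difference whether the entries are real or integral.

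\begin{defn}[Bounded Coherence]
A \textbf{violation} of length $k\ge1$ is a sequence $A_1,\dots,A_k\in\cL$ with $\sum_i\z_{A_i}\le\mathbf0$, such that some $A_i$ is a majority or the sum is non-zero. Repetitions are allowed. A frame is \textbf{$m$-coherent} if it has no violation of length at most $m$.
\end{defn}

A frame is measurable exactly when it has no violation \citep[Lemma~3.3 and Theorem~3.7]{MPa}. We need only the easy direction, that measurable frames have none.

\begin{defn}[The Defect]
The \textbf{defect} $\delta(\sM)$ is the least $\varepsilon\ge0$ for which some probability measure $\mu$ on $W$ satisfies $\mu(A)\ge\frac12-\varepsilon$ for all $A\in\cL$.
\end{defn}

By \eqref{eq:comp}, such a measure also satisfies $\mu(A)\le\frac12+\varepsilon$ for all $A\notin\cM$. Every frame has defect at most $\frac12$, and measurable frames have defect $0$.

\begin{defn}[Quotients]
The \textbf{quotient} of $\sM$ by a partition of $W$ has the cells as its voters. A set of cells is a majority when its union lies in $\cM$.
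\end{defn}

Measurability and $m$-coherence pass to quotients, and a quotient of a quotient is a quotient.

Finally, a function of sets is \emph{affine} if it has the form $A\mapsto\lambda_0+\sum_{v\in A}\lambda_v$. We call the numbers $\lambda_v$ its \emph{coefficients}. A function defined on the subsets of $V$ is applied to any other set $A$ through $A\cap V$.

\section{The Core Construction}

Fix integers $L>\ell\ge2$, and let $V_N=\{a_i,b_i,c_i:1\le i\le N\}$. The core is a chain of small sets. Errors in weighing these sets will be doubled by each link before position $\ell$, and merely added along the later links.

\begin{defn}[The Core]
Put
\[
B_i=\{a_i,b_i\},\qquad T_i=\{a_i,b_{i+1},c_{i+1}\},\qquad
D_i=\begin{cases}\{a_i,c_i\}&\text{if }i\le\ell,\\ \{c_i\}&\text{if }i>\ell.\end{cases}
\]
The \textbf{core} $\cC_N$ consists of the sets $B_i$ and $D_i$ for $i\le N$, the sets $T_i$ for $i<N$, and the sets $\emptyset$, $\{a_1\}$, $\{a_N\}$ and $\{a_N,c_N\}$.
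\end{defn}

For $\ell\le p<L$, let $r_i=2^{-\min(i,\ell)}$ if $i\le p$, and $r_i=0$ if $i>p$. Define an additive function $\rho_p$ on the subsets of $V_L$ by
\[
\rho_p(a_i)=-r_i,\qquad\rho_p(b_i)=r_i,\qquad
\rho_p(c_i)=\begin{cases}r_i&\text{if }i\le\ell,\\0&\text{if }i>\ell.\end{cases}
\]
Its restriction to $V_\ell$ does not depend on $p$ and is denoted by $\rho$. Note that $|\rho|\le3$.

\begin{lem}[Values on the Core]\label{lem:core}
Let $2\le N\le\ell\le p<L$.
\begin{enumerate}
\item If $C\in\cC_L$, then $C\cap V_N\in\cC_N$, and $C\cap V_N=\{a_1\}$ only if $C=\{a_1\}$.
\item If $C\in\cC_N$ and $C\ne\{a_1\}$, then $|\rho(C)|\le2^{-N}$.
\item The function $\rho_p$ vanishes on $\cC_L$, except that $\rho_p(\{a_1\})=-\frac12$ and $\rho_p(T_p)=-2^{-\ell}$.
\item $\sum_{v\in V_L\setminus V_N}|\rho_p(v)|\le3\cdot2^{-N}+2L2^{-\ell}$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $T_N\cap V_N=\{a_N\}$, and every other member of $\cC_L$ is contained in $V_N$ or disjoint from it. This gives (1). Next, $\rho_p$ vanishes on every $B_i$ and $D_i$. On $T_i$ it equals $-2^{-i}+2\cdot2^{-i-1}=0$ if $i<\ell$, and $r_{i+1}-r_i$ if $i\ge\ell$. Since $\{a_N,c_N\}=D_N$, $\rho(a_N)=-2^{-N}$ and $r_L=0$, this gives (2) and (3). For (4), sum separately over $N<i\le\ell$ and $\ell<i\le L$.
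\end{proof}

The values of $\rho$ decay exponentially. In contrast, the core can be isolated by weights of polynomial size. The devices in the next proof are standard in integer programming: slack variables, conditional equalities, and the packing of several equations into the digits of one. \citet{Han} also uses them to isolate Boolean points.

\begin{lem}[Sieve Lemma]\label{lem:sieve}
Let $N\ge100$, and let $S_N$ be the disjoint union of ten sets $S_{N,1},\dots,S_{N,10}$, each of $6N$ new voters. There are affine functions $g_{N,1},\dots,g_{N,10}$ on the subsets of $V_N$, and an integer-valued affine function $F_N$ on the subsets of $V_N\cup S_N$, with the following properties.
\begin{enumerate}
\item All coefficients of $F_N$ are at least $1$, and $|F_N|\le N^{30}$.
\item $F_N(A)=0$ if and only if $C=A\cap V_N$ lies in $\cC_N$ and $|A\cap S_{N,t}|=g_{N,t}(C)$ for all $t$. Every $C\in\cC_N$ arises from such an $A$.
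\item $F_N(A)\ge1$ if $|A\cap V_N|\ge4$, and $F_N(A)\le-1$ if $|A|\le1$.
\end{enumerate}
\end{lem}

\begin{proof}
For $C\subseteq V_N$, let $n_a,n_b,n_c$ count its members of the three kinds, and let $i_a,i_b,i_c$ be the corresponding sums of subscripts. Let $n_c'$ count the $c_i\in C$ with $i\le\ell$. Dropping the subscript $N$, put
\begin{gather*}
g_1=3-|C|,\qquad g_2=1-n_a,\qquad g_3=1-n_c,\qquad g_4=n_a-n_b,\\
g_5=n_a-n_c',\qquad g_6=n_b+n_c'-n_a+|C\cap\{a_1,a_N\}|,\\
g_7,\,g_8=2N(1-n_b)\pm(i_b-i_a-n_c),\\
g_9,\,g_{10}=2N(2-n_a-n_c)\pm(i_c-i_a-n_b).
\end{gather*}
We claim that all ten are non-negative exactly on $\cC_N$. The conditions $g_2,g_3,g_4\ge0$ force $n_a,n_b,n_c\in\{0,1\}$, and hence $g_1\ge0$. Given this, $g_7,g_8\ge0$ says that $i_b=i_a+n_c$ whenever $n_b=1$. Likewise $g_9,g_{10}\ge0$ says that $i_c=i_a+n_b$ whenever $n_a=n_c=1$. There are three cases.
\begin{itemize}
\item If $n_a=0$, then $n_b=n_c'=0$. The solutions are $\emptyset$ and the $D_i$ with $i>\ell$.
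\item If $n_a=n_b=1$, the solutions are the $B_i$ and the $T_i$.
\item If $n_a=1$ and $n_b=0$, then $C$ is $\{a_i\}$ or $\{a_i,c_i\}$. The condition $g_6\ge0$ retains exactly $\{a_1\}$, $\{a_N\}$, $\{a_N,c_N\}$ and the $D_i$ with $i\le\ell$.
\end{itemize}
This proves the claim. On $\cC_N$, each $g_t$ is an integer in $[0,6N]$.

Now define
\[
h_t(A)=|A\cap S_{N,t}|-g_t(A\cap V_N),\qquad F_N=\sum_{t=1}^{10}N^{3(10-t)}h_t .
\]
Each $g_t$ has coefficients of absolute value at most $3N$ and constant term in $[0,4N]$. Hence $|h_t|\le9N^2+10N\le N^3/10$. It follows that $|F_N|\le N^{30}$, and that $F_N(A)$ has the sign of the first non-zero $h_t(A)$. This gives (2). It also gives (3), because $h_1(A)=|A\cap(V_N\cup S_{N,1})|-3$. A voter in $S_N$ has a power of $N$ as its coefficient, and a voter in $V_N$ has coefficient at least $N^{27}-6N^{25}$. This gives (1).
\end{proof}

\section{Nested Sieves and a Generic Ruler}\label{sec:frame}

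We apply the Sieve Lemma to a sequence of initial segments of the chain. The first segment has constant length, which is what makes the margin $\eta$ below independent of $\ell$ and $L$.

Let $N_0$ be an absolute constant, large enough for all the estimates that follow. Assume
\begin{equation}\label{eq:range}
\ell\ge2N_0\qquad\text{and}\qquad2\ell\le L\le2^{\ell/200}.
\end{equation}
Choose integers $N_0<\dots<N_{J-1}=\ell<N_J=L$ with
\[
2N_{j-1}\le N_j\le2^{N_{j-1}/200}\qquad(1\le j\le J).
\]
For example, double $N_0$ until it lies in $(\ell/4,\ell/2]$, and then append $\ell$ and $L$. Put
\[
\theta_0=4,\qquad\theta_j=2^{-N_{j-1}/2}\ \ (j\ge1),\qquad\eta=3\cdot2^{-N_0/3},\qquad K=N_0^{31}.
\]
We have $\theta_iN_i^{30}\le2^{-N_{i-1}/3}$ for $i\ge1$. Together with Lemma~\ref{lem:core}(4), this gives, for $0\le j<J$,
\begin{equation}\label{eq:tails}
\sum_{i>j}\theta_i|F_{N_i}|\le2\cdot2^{-N_j/3},\qquad
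\sum_{v\in V_L\setminus V_{N_j}}|\rho_p(v)|\le5\cdot2^{-0.99N_j}.
\end{equation}

Let $R$ be a set of $K$ further voters, called the \emph{ruler}. Let $E$ be the disjoint union of $V_L$, $R$ and $S_{N_0},\dots,S_{N_J}$. For a number $\omega\in[\frac18,\frac14]$, define affine functions on the subsets of $E$ by
\begin{align*}
\Psi(A)&=\omega|A\cap R|+\sum_{j=0}^J\theta_jF_{N_j}(A),\\
\Phi_p(A)&=\Psi(A)+\rho_p(A)\qquad(\ell\le p<L),\\
\Phi^\circ(A)&=\omega|A\cap R|+4F_{N_0}(A)+\rho(A\cap V_{N_0}).
\end{align*}
The function $\Phi^\circ$ is the common leading part of the $\Phi_p$. By \eqref{eq:tails},
\begin{equation}\label{eq:lead}
|\Phi_p-\Phi^\circ|\le\eta .
\end{equation}
Call a set $A\subseteq E$ \emph{close} if $|\Phi^\circ(A)|<2\eta$.

\begin{lem}[Generic Ruler]\label{lem:ruler}
The number $\omega$ can be chosen so that no close set meets $R$.
\end{lem}

\begin{proof}
If $|A\cap V_{N_0}|\ge4$, then $\Phi^\circ(A)\ge4-3$, so $A$ is not close. On the remaining sets, $4F_{N_0}(A)+\rho(A\cap V_{N_0})$ takes at most $(2N_0^{30}+1)(3N_0+1)^3\le N_0^{34}$ values. For each such value $y$ and each integer $1\le t\le K$, the condition $|t\omega+y|<2\eta$ confines $\omega$ to an interval of length at most $4\eta$. These intervals have total length at most $4\eta N_0^{65}<\frac18$, so they do not cover $[\frac18,\frac14]$.
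\end{proof}

Fix such an $\omega$. A \emph{completion} of $C\in\cC_L$ is a set $A\subseteq E\setminus R$ with $A\cap V_L=C$ and $F_{N_j}(A)=0$ for every $j$. By Lemmas~\ref{lem:core}(1) and~\ref{lem:sieve}(2), every $C\in\cC_L$ has a completion. Each completion $A$ satisfies
\begin{equation}\label{eq:completion}
\Psi(A)=0\qquad\text{and}\qquad\Phi_p(A)=\rho_p(C).
\end{equation}
If $C\ne\{a_1\}$, then $|\Phi^\circ(A)|\le2^{-N_0}$ by Lemma~\ref{lem:core}, so $A$ is close.

\begin{lem}[Agreement Lemma]\label{lem:agree}
Let $A$ be close. Either $A$ is a completion of a member of $\cC_L$ other than $\{a_1\}$, or $\Psi(A)$ and all the $\Phi_p(A)$ are non-zero and have the same sign.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:ruler}, $A\cap R=\emptyset$. Then $F_{N_0}(A)=0$, since otherwise $|\Phi^\circ(A)|\ge4-3$. Also $A\cap V_{N_0}\ne\{a_1\}$, since otherwise $\Phi^\circ(A)=-\frac12$. Hence $A\cap V_{N_j}\ne\{a_1\}$ for every $j$.

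If every $F_{N_j}(A)$ vanishes, the first alternative holds. Otherwise let $j\ge1$ be least with $F_{N_j}(A)\ne0$, and write $N=N_{j-1}$. Then $N\le\ell$ and $A\cap V_N\in\cC_N$. By Lemma~\ref{lem:core}(2), \eqref{eq:tails} and $N_j\ge2N$,
\[
|\rho_p(A)|+\sum_{i>j}\theta_i|F_{N_i}(A)|\ \le\ 6\cdot2^{-0.99N}+2\cdot2^{-2N/3}\ <\ 2^{-N/2}=\theta_j .
\]
Thus $\Psi(A)$ and $\Phi_p(A)$ both have the sign of the non-zero integer $F_{N_j}(A)$.
\end{proof}

To pass from thresholds to majorities we add one voter, as in the usual constant-sum extension of a game \citep[see][]{TZ99}. Put $W=E\cup\{*\}$ and $A^*=A\cup\{*\}$. Call an affine function $\Lambda$ on the subsets of $E$ \emph{admissible} if its coefficients are positive and $\Lambda(\emptyset)+\Lambda(E)>0$. Give each voter of $E$ its coefficient as weight, and give $*$ the weight $\Lambda(\emptyset)+\Lambda(E)$. The resulting positive vector $\mathbf w_\Lambda$ satisfies
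\begin{equation}\label{eq:chair}
\mathbf w_\Lambda\cdot\z_{A^*}=\Lambda(A)=-\mathbf w_\Lambda\cdot\z_{E\setminus A}\qquad(A\subseteq E).
\end{equation}

The functions $\Psi$ and $\Phi_p$ are admissible. Indeed, all coefficients of $\Psi$ are positive. If $j$ is least with $v\in V_{N_j}$, the coefficient of $v$ in $\Psi$ is at least $\theta_j>|\rho_p(v)|$, so the coefficients of $\Phi_p$ are positive too. Apart from the ruler term, both functions are bounded in absolute value by $4N_0^{30}+4$, whereas $\omega K\ge N_0^{31}/8$.

Completions will be decided by the affine function $\sigma$ with constant term $\frac12$, coefficient $2\cdot4^{L-i}$ at $a_i$, coefficient $-3\cdot4^{L-i}$ at $b_i$ and at $c_i$, and coefficient $0$ elsewhere. It never vanishes. It is positive on $\emptyset$, $\{a_L\}$ and every $T_i$, and negative on every $B_i$ and $D_i$. Choose $\tau>0$ so small that adding $\tau\sigma$ to $\Psi$, or to any $\Phi_p$, preserves admissibility and the sign of every non-zero value.

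\begin{defn}[The Frame]
A close set $A$ \textbf{wins} if $\Psi(A)+\tau\sigma(A)>0$. Any other set $A\subseteq E$ \textbf{wins} if $\Phi^\circ(A)>0$. The remaining subsets of $E$ \textbf{lose}. The frame $\sM_{\ell,L}=(W,\cM)$ is given by
\[
\cM=\{A^*:A\text{ wins}\}\ \cup\ \{E\setminus A:A\text{ loses}\}.
\]
\end{defn}

This frame is tie-free, because $A^*$ and $E\setminus A$ are complementary in $W$.

\section{The Lower Bound}

We keep the notation of Section~\ref{sec:frame} and write $Q=2^\ell(L-\ell)$.

\begin{lem}[No Short Violations]\label{lem:long}
Every violation in $\sM_{\ell,L}$ has length greater than $\eta Q$.
\end{lem}

\begin{proof}
Let $\overline\Phi$ be the average of the $L-\ell$ functions $\Phi_p$, which is admissible. Put $\mathbf u=\mathbf w_{\overline\Phi}$ and $\mathbf v=\mathbf w_{\Psi+\tau\sigma}$. Let $X$ be a majority, equal to $A^*$ or to $E\setminus A$.

If $A$ is not close, then $\mathbf u\cdot\z_X\ge\eta$ by \eqref{eq:lead} and \eqref{eq:chair}. If $A$ is close, then $\mathbf v\cdot\z_X>0$ by definition. In that case we also have $\mathbf u\cdot\z_X\ge-1/Q$. For by Lemma~\ref{lem:agree}, either $\mathbf u\cdot\z_X>0$, or $A$ completes a set other than $\{a_1\}$. For such a completion, \eqref{eq:completion} and Lemma~\ref{lem:core}(3) give $|\overline\Phi(A)|\le2^{-\ell}/(L-\ell)=1/Q$.

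Let $X_1,\dots,X_k$ be a violation. Since $\mathbf v$ is positive, $\sum_i\mathbf v\cdot\z_{X_i}\le0$. So some $X_i$ comes from a set that is not close. Since $\mathbf u$ is positive,
\[
0\ \ge\ \sum_i\mathbf u\cdot\z_{X_i}\ \ge\ \eta-\frac{k-1}{Q}.\qedhere
\]
\end{proof}

\begin{lem}[Small Quotients]\label{lem:quot}
Every quotient of $\sM_{\ell,L}$ with fewer than $L-\ell$ voters is measurable.
\end{lem}

\begin{proof}
If $A$ is a completion of $T_p$ and $A^*$ is a union of cells, then the cell of $a_p$ contains no other $a_i$. There are fewer than $L-\ell$ cells, so for some $p$ with $\ell\le p<L$ no such $A$ exists.

Consider $\Phi_p+\tau\sigma$. Except on completions of $T_p$, it is positive on winning sets and negative on losing sets. For sets that are not close this follows from \eqref{eq:lead}. For close sets it follows from Lemma~\ref{lem:agree}, \eqref{eq:completion} and Lemma~\ref{lem:core}(3). By \eqref{eq:chair}, the positive vector $\mathbf w_{\Phi_p+\tau\sigma}$ therefore classifies every union of cells correctly. Summing it over each cell represents the quotient.
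\end{proof}

\begin{lem}[Positive Defect]\label{lem:defect}
$\delta(\sM_{\ell,L})\ge1/(20K^2Q)$.
\end{lem}

\begin{proof}
Let $\varepsilon$ be the defect, attained by $\mu$. Then $\mu(A^*)-\frac12$ is at least $-\varepsilon$ when $A$ wins, and at most $\varepsilon$ when $A$ loses. Define an affine function on the subsets of $V_L$ by
\[
\varphi(C)=\mu(C^*)-\frac12+\sum_{j=0}^J\sum_{t=1}^{10}\frac{g_{N_j,t}(C)}{6N_j}\,\mu(S_{N_j,t}).
\]
For $C\in\cC_L$, Lemma~\ref{lem:sieve}(2) shows that $\varphi(C)$ is the average of $\mu(A^*)-\frac12$ over all completions $A$ of $C$. If $C\ne\{a_1\}$, these completions win exactly when $\sigma(C)>0$. Hence
\[
\varphi(\emptyset),\ \varphi(\{a_L\}),\ \varphi(T_i)\ \ge\ -\varepsilon
\qquad\text{and}\qquad
\varphi(B_i),\ \varphi(D_i)\ \le\ \varepsilon .
\]

Write $\varphi_i=\varphi(\{a_i\})$. Since $\varphi$ is affine, for $\ell\le i<L$ we have
\[
\varphi_i=\varphi_{i+1}+\varphi(T_i)+\varphi(\emptyset)-\varphi(B_{i+1})-\varphi(D_{i+1})\ \ge\ \varphi_{i+1}-4\varepsilon ,
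\]
and for $1\le i<\ell$ we have
\[
\varphi_i=2\varphi_{i+1}+\varphi(T_i)-\varphi(B_{i+1})-\varphi(D_{i+1})\ \ge\ 2\varphi_{i+1}-3\varepsilon .
\]
Therefore
\[
\varphi_1-3\varepsilon\ \ge\ 2^{\ell-1}(\varphi_\ell-3\varepsilon)\ \ge\ -2^{\ell-1}\cdot4(L-\ell+1)\varepsilon\ \ge\ -4Q\varepsilon .
\]

We deduce that the ruler is light. If $A$ is a completion of $\{a_1\}$ and $v\in R$, then $\Phi^\circ(A\cup\{v\})=\omega-\frac12\le-\frac14$, so $A\cup\{v\}$ loses. Averaging over $A$ gives $\varphi_1+\mu(v)\le\varepsilon$. Thus $\mu(v)\le4Q\varepsilon$, and $\mu(R)\le4KQ\varepsilon$.

On the other hand, $R$ wins, since $\Phi^\circ(R)\ge\omega K-4N_0^{30}>1$. So every losing set $P$ has $\mu(P)\le\mu(R)+2\varepsilon$. Partition $E$ into the singletons of $V_{N_0}\cup S_{N_0}\cup R$ and one remaining part. There are $63N_0+K+1\le2K$ parts. Each part has $\Phi^\circ\le-4+\frac12$ by Lemma~\ref{lem:sieve}(3), and so loses. The empty set loses for the same reason, so $E\in\cM$. Consequently
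\[
\tfrac12-\varepsilon\ \le\ \mu(E)\ \le\ 2K(4KQ+2)\varepsilon ,
\]
which gives $\frac12\le10K^2Q\varepsilon$.
\end{proof}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that, for every integer $m\ge1$, some finite tie-free frame $\sM$ has all of the following properties.
\begin{enumerate}
\item $\sM$ is $m$-coherent.
\item $\delta(\sM)\ge c/m$.
\item Every quotient of $\sM$ with at most $m^{1/250}$ voters is measurable.
\end{enumerate}
For $m\ge2$, properties \textup{(1)} and \textup{(2)} alone can be achieved with $O(\log m)$ voters.
\end{thm}

\begin{proof}
Take $L=\lfloor2^{\ell/200}\rfloor$, so that \eqref{eq:range} holds for every $\ell\ge2N_0$. Increasing $\ell$ by one multiplies $Q$ by at most $4$. Let $\ell\ge2N_0$ be least with $\eta Q\ge m$. Since $N_0$ and $\eta$ are absolute constants, $Q=O(m)$. As $K$ is also absolute, Lemmas~\ref{lem:long} and~\ref{lem:defect} give (1) and (2). Moreover $m\le Q\le2^{1.005\ell}$, so
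\[
L-\ell\ \ge\ 2^{\ell/200-1}\ >\ Q^{1/250}\ \ge\ m^{1/250}.
\]
Lemma~\ref{lem:quot} now gives (3).

For the last assertion, argue in the same way with $L=2\ell$. Then $Q=\ell2^\ell$, and $|W|=3L+60\sum_jN_j+K+1=O(\ell)=O(\log m)$.
\end{proof}

\section{Exchanging and Merging Voters}

We now prepare the proof that Theorem~\ref{thm:lower}(2) has the right order. The notation of the construction is no longer in force. Throughout this section, $\sM$ is a $4$-coherent frame with $n$ voters.

Say that a family $\cF$ has the \emph{exchange property} if, whenever $A,B\in\cF$ and $\ind A+\ind B=\ind C+\ind D$, at least one of $C$ and $D$ lies in $\cF$. By contraposition, the family of non-members then has the property too. The following facts are classical for simple games \citep{Isbell,TZ99}.

\begin{lem}[Ordering the Voters]\label{lem:order}
The family $\cL$ is closed under supersets and has the exchange property. The voters can be numbered $1,\dots,n$ so that $\cL$ is closed under \emph{shifts}, that is, under replacing a member $j$ of a bloc by a non-member $i<j$.
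\end{lem}

\begin{proof}
If $A\in\cL$ and $A\subseteq B\notin\cL$, then $A,B^c$ is a violation by \eqref{eq:comp}. If exchange fails for $A,B,C,D$, then $A,B,C^c,D^c$ is a violation.

Write $i\succeq j$ if $C\cup\{j\}\in\cL$ implies $C\cup\{i\}\in\cL$ for all $C\subseteq W\setminus\{i,j\}$. Witnesses against both $i\succeq j$ and $j\succeq i$ would contradict exchange. Every tournament has a Hamiltonian path, so we may number the voters with $i\succeq i+1$ for all $i<n$. Every shift is a composition of shifts between adjacent voters.
\end{proof}

The next theorem removes the dependence on the size of the electorate.

\begin{thm}[Merging Theorem]\label{thm:merge}
For every integer $s\ge1$, every $4$-coherent frame $\sM$ has a quotient $\sM'$ with at most $s$ voters such that $\delta(\sM)\le\delta(\sM')+51/s$.
\end{thm}

\begin{proof}
We first describe one step. Suppose $n\ge30$, number the voters as in Lemma~\ref{lem:order}, and let $r=\lfloor n/6\rfloor$. Divide the last $2r$ voters, in order, into consecutive pairs $P_1,\dots,P_r$. Let $\sM_1$ be the quotient that merges each pair. We claim that
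\begin{equation}\label{eq:step}
\delta(\sM)\le\delta(\sM_1)+1/r .
\end{equation}

Let $\cL_1$ consist of the members of $\cL$ that split no pair, and put $q=\frac12-\delta(\sM_1)$. There is a probability measure $\mu$ on $W$ with $\mu\ge q$ on $\cL_1$. Here and below, the weight of a pair is divided equally between its members. If $i<j$ and $\mu(P_i)<\mu(P_j)$, interchanging these weights preserves the bound on $\cL_1$, because $P_j$ can be shifted to $P_i$. So we may assume $\mu(P_1)\ge\dots\ge\mu(P_r)$.

We next make all the pairs light. At least $4r$ voters are unpaired. Let $G$ consist of the $2r$ lightest of them, each of which weighs at most $1/(2r)$. Put
\[
e_i=\max\{\mu(P_i)-1/r,\ 0\},\qquad e=\sum_ie_i\le1 .
\]
Obtain a probability measure $\nu$ by taking weight $e_i$ from each $P_i$ and adding $e/(2r)$ to each voter of $G$.

Let $A\in\cL_1$, and put $t=|G\setminus A|$ and $h=\lfloor t/2\rfloor$. Replace each $P_i\subseteq A$ with $i\le h$ and $e_i>0$ by two unused members of $G\setminus A$. These replacements are shifts, so the result is in $\cL_1$. Each lowers $\mu$ by at least $e_i$. Hence $\mu(A)-\sum_{i\le h,\,P_i\subseteq A}e_i\ge q$. As the $e_i$ are non-increasing,
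\[
\nu(A)\ \ge\ q-\sum_{i>h}e_i+e\Bigl(1-\frac t{2r}\Bigr)\ \ge\ q-e\Bigl(1-\frac hr\Bigr)+e\Bigl(1-\frac t{2r}\Bigr)\ \ge\ q-\frac1{2r}.
\]

Now let $A\in\cL$ be arbitrary, and let $P_{i_1},P_{i_2},\dots$ be the pairs it splits, in increasing order. Shift its member in $P_{i_2}$ into $P_{i_1}$, its member in $P_{i_4}$ into $P_{i_3}$, and so on. If one split pair remains, fill it. The result $A'$ lies in $\cL_1$. The numbers $\nu(P_i)$ are non-increasing and at most $1/r$, so
\[
\nu(A')-\nu(A)=\tfrac12\bigl(\nu(P_{i_1})-\nu(P_{i_2})+\cdots\bigr)\le\frac1{2r}.
\]
Thus $\nu(A)\ge q-1/r$, which proves \eqref{eq:step}.

The theorem is trivial if $s<30$, since defects are at most $\frac12$. It is also trivial if $n\le s$. Otherwise repeat the step, renumbering the voters each time, until at most $s$ remain. At every step $n\le7r$, and so
\[
\frac1r\le\frac{42}{n-r}-\frac{42}n .
\]
More than $5s/6$ voters remain at the end. The losses therefore sum to at most $42\cdot6/(5s)\le51/s$.
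\end{proof}

For the rest of this section, fix a numbering as in Lemma~\ref{lem:order}. Distances between vectors are taken in the norm
\[
\|\mathbf x\|=\max_t\ |x_1+\dots+x_t| .
\]
The idea that exchange yields approximate convexity is central to \citet{EH}. We need it only along segments, where the error does not depend on the dimension.

\begin{lem}[Interpolation]\label{lem:interp}
Let $U\subseteq W$, and let $\cF\subseteq2^U$ have the exchange property. If $X,Y\in\cF$ and $0\le\alpha\le1$, then some $Z\in\cF$ satisfies $\|\ind Z-(1-\alpha)\ind X-\alpha\ind Y\|\le1$.
\end{lem}

\begin{proof}
Given two members of $\cF$, deal the elements of their symmetric difference alternately, in increasing order, to two copies of their intersection. Both resulting sets are within $\frac12$ of the midpoint of the given pair, and one of them lies in $\cF$.

Apply this to $X$, or to $Y$, together with a set $Z$ that works for $\alpha$. The new error is at most $\frac12+\frac12$, so the conclusion also holds for $\alpha/2$ and for $(1+\alpha)/2$. It holds for $0$ and $1$, and hence for all dyadic $\alpha$. Since $\cF$ is finite, it holds for all $\alpha$ by continuity.
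\end{proof}

\begin{lem}[Correction Lemma]\label{lem:correct}
Let $0\le d<n$ and $U=\{d+1,\dots,n\}$. Let $A$ be an inclusion-minimal member of $\cL$ that meets $U$. There is a number $\gamma_d(A)\in[0,1]$ such that the vector
\[
\mathbf r_d(A)=\ind{A\cap U}-\gamma_d(A)\ind U
\]
has the following property. For every $\alpha\in[-1,1]$ there are $B,C\in\cL$ such that $\z_B+\z_C-\alpha\,\mathbf r_d(A)$ is supported on $U$ and has norm at most $3$.
\end{lem}

\begin{proof}
Put $H=A\setminus U$, $Y=A\cap U$ and $\cF=\{Z\subseteq U:H\cup Z\in\cL\}$. Both $\cF$ and $\cF'=2^U\setminus\cF$ have the exchange property. Obtain $Y'$ by deleting one element of $Y$. Then $Y,U\in\cF$, while $Y',\emptyset\in\cF'$ by minimality.

For $\gamma\in[0,1]$, the vector $\gamma\ind U$ is within $1$ of a subset of $U$, namely the set containing exactly $\lfloor\gamma t\rfloor$ of the first $t$ elements of $U$ for every $t$. The values of $\gamma$ for which $\gamma\ind U$ is within $1$ of a member of $\cF$ form a non-empty closed set. The same holds for $\cF'$. These two sets cover $[0,1]$, so they meet. Let $\gamma_d(A)$ be a common point, with witnesses $P\in\cF$ and $P'\in\cF'$. Write $\mathbf r=\mathbf r_d(A)$.

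Suppose $\alpha\le0$. The point $(1+\alpha)\ind Y-\alpha\ind P$ is within $1$ of $\ind Y+\alpha\mathbf r$. By Lemma~\ref{lem:interp}, some $Z\in\cF$ is within $2$ of $\ind Y+\alpha\mathbf r$. Take $B=H\cup Z$ and $C=(H\cup Y')^c$. Then $\z_B+\z_C=\ind Z-\ind{Y'}$ is within $3$ of $\alpha\mathbf r$.

Suppose $\alpha\ge0$. The point $(1-\alpha)\ind{Y'}+\alpha\ind{P'}$ is within $1$ of $\ind Y-\alpha\mathbf r$. So some $Z'\in\cF'$ is within $2$ of $\ind Y-\alpha\mathbf r$. Take $B=A$ and $C=(H\cup Z')^c$. Then $\z_B+\z_C=\ind Y-\ind{Z'}$ is within $2$ of $\alpha\mathbf r$.

In both cases $C\in\cL$ by \eqref{eq:comp}.
\end{proof}

If $A$ does not meet $U$, we put $\gamma_d(A)=0$ and $\mathbf r_d(A)=\mathbf0$. In either case,
\begin{equation}\label{eq:split}
\z_A=\ind{A\setminus U}+\gamma_d(A)\ind U-\tfrac12\ind W+\mathbf r_d(A).
\end{equation}

\section{Optimality of the Construction}

A positive defect yields a violation with fractional multiplicities. We round these in stages, in the manner of \citet{BF} and \citet{KK}. The Correction Lemma cancels most of the error made at each stage, so that the remaining errors form a geometric series.

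\begin{lem}[Rounding Lemma]\label{lem:round}
Let $\sM$ be a $4$-coherent frame with $n$ voters, and let $k$ be a positive even integer with $k\,\delta(\sM)>13$. Then $\sM$ has a violation of length at most $k+8n$.
\end{lem}

\begin{proof}
Number the voters as in Lemma~\ref{lem:order}, and write $\delta=\delta(\sM)>0$. We have $\max_\mu\min_{A\in\cL}\mu\cdot\z_A=-\delta$. By the minimax theorem there are numbers $\lambda_A\ge0$, indexed by $\cL$, with
\[
\sum_A\lambda_A=k\qquad\text{and}\qquad\sum_A\lambda_A\z_A\le-k\delta\,\ind W .
\]
We may assume that only inclusion-minimal members of $\cL$ occur. By Carath\'eodory's theorem, we may also assume that at most $n+1$ occur. Let $J$ be least with $2^J\ge n+1$, so that $2^J\le2n$, and put $\lambda^J=\lambda$.

For $j=J-1,\dots,1$ we construct a non-negative vector $\lambda^j$ with at most $2^j$ non-integral coordinates. Let $d_j=2^j-2$. Consider the vectors $\lambda'$ with $\lfloor\lambda^{j+1}_A\rfloor\le\lambda'_A\le\lceil\lambda^{j+1}_A\rceil$ that agree with $\lambda^{j+1}$ on the $2^j$ linear forms
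\[
\sum_A\lambda'_A,\qquad\sum_A\lambda'_A\gamma_{d_j}(A),\qquad\sum_{A\ni i}\lambda'_A\quad(1\le i\le d_j).
\]
They form a non-empty polytope. Let $\lambda^j$ be a vertex. At most $2^j$ of its coordinates lie strictly between their bounds, as required. The difference $\alpha^j=\lambda^{j+1}-\lambda^j$ has at most $2^{j+1}$ non-zero coordinates, each in $[-1,1]$. By \eqref{eq:split} and the choice of the forms,
\begin{equation}\label{eq:telescope}
\sum_A\lambda_A\z_A=\sum_A\lambda^1_A\z_A+\sum_{j=1}^{J-1}\sum_A\alpha^j_A\,\mathbf r_{d_j}(A).
\end{equation}
The vector $\lambda^1$ has total $k$, so it has either no non-integral coordinate or exactly two. In the latter case round one up and the other down. This gives an integral vector $\lambda^0$ with total $k$, and changes each coordinate of $\sum_A\lambda^1_A\z_A$ by at most $1$.

Form a sequence in $\cL$ by taking $\lambda^0_A$ copies of each $A$, together with the two blocs that Lemma~\ref{lem:correct} supplies for each non-zero term of the double sum in \eqref{eq:telescope}. Its length is even and at most
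\[
k+\sum_{j=1}^{J-1}2^{j+2}\le k+8n .
\]
Let $\mathbf x$ be the sum of its centered vectors, which is integral because the length is even. Put $X_t=x_1+\dots+x_t$ and $X_0=0$. Stage $j$ contributes no error to $X_t$ if $t\le d_j$, and an error of at most $3\cdot2^{j+1}$ otherwise. Therefore, for $1\le t\le n$,
\[
X_t\ \le\ -k\delta t+t+\sum_{j\ge1,\ 2^j\le t+1}3\cdot2^{j+1}\ \le\ (13-k\delta)\,t\ <\ 0 .
\]

It remains to pass from partial sums to coordinates. We maintain the conditions that all $X_t\le0$ and that $X_n<0$. If $x_t<x_{t+1}$, then some bloc of the sequence contains $t+1$ but not $t$. Shift $t+1$ to $t$ in that bloc. This raises $X_t$ by one and changes no other partial sum. Before the shift we had $2X_t<X_{t-1}+X_{t+1}\le0$, so the conditions are preserved.

The process stops, because $\sum_tX_t$ increases and stays non-positive. At that point $0\ge x_1\ge\dots\ge x_n$ and $\mathbf x\ne\mathbf0$. The sequence is now a violation.
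\end{proof}

\begin{thm}\label{thm:upper}
For every integer $m\ge1$, every finite $m$-coherent frame has defect at most $600/m$. Hence, with $c$ as in Theorem~\ref{thm:lower},
\[
\frac cm\ \le\ \sup\{\delta(\sM):\sM\text{ is finite and $m$-coherent}\}\ \le\ \frac{600}m .
\]
\end{thm}

\begin{proof}
Defects are at most $\frac12$, so we may assume $m\ge1200$. Put $s=\lfloor m/10\rfloor$, and let $\sM'$ be the quotient given by Theorem~\ref{thm:merge}. It is $m$-coherent, and $2s+8s\le m$. Lemma~\ref{lem:round} with $k=2s$ therefore shows that $\delta(\sM')\le13/(2s)$. Thus
\[
\delta(\sM)\le\frac{6.5+51}s\le\frac{575}{m-9}\le\frac{600}m .\qedhere
\]
\end{proof}

We turn to arbitrary axioms. In the language of \citet{MPa}, a term is a Boolean combination of atomic predicates. A sentence is a Boolean combination of statements $\mathsf A\,t$, meaning that the term $t$ denotes $W$, and $\mathsf M\,t$, meaning that $t$ denotes a majority. A sentence is \emph{valid} in a frame if it holds under every interpretation of the predicates as blocs. Call it \emph{sound} if it is valid in every measurable frame.

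\begin{cor}[The Number of Predicates]\label{cor:logic}
For $0<\varepsilon\le\frac14$, let $r(\varepsilon)$ be the least $r$ for which some set of sound sentences in $r$ atomic predicates is valid only in finite frames of defect at most $\varepsilon$. Then
\[
\tfrac1{250}\log_2(1/\varepsilon)-O(1)\ \le\ r(\varepsilon)\ \le\ \log_2(1/\varepsilon)+O(1).
\]
The upper bound is achieved by a finite set of sentences.
\end{cor}

\begin{proof}
An interpretation of $r$ predicates partitions $W$ into at most $2^r$ cells, and the truth of a sentence can be evaluated in the corresponding quotient. So the frame of Theorem~\ref{thm:lower} with $m=2^{250r}$ validates every sound sentence in $r$ predicates. Its defect is at least $c\,2^{-250r}$, which gives the lower bound.

For the upper bound, let $r\ge4$, and let $\mathscr N$ be a non-measurable frame with at most $2^r$ voters. Label its voters by distinct complete conjunctions of the $r$ predicates and their negations. One sentence states that exactly these conjunctions are non-empty, and that their unions are majorities exactly as in $\mathscr N$. Its negation is valid precisely in the frames with no quotient isomorphic to $\mathscr N$, so it is sound. Take one such negation for each isomorphism type of $\mathscr N$.

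If a frame validates this finite set, then all its quotients with at most $2^r$ voters are measurable. The frame is $4$-coherent, since a violation of length at most $4$ survives in a quotient with at most $16$ voters. By Theorem~\ref{thm:merge}, its defect is at most $51/2^r$.
\end{proof}

The rate in Theorem~\ref{thm:upper} persists when the quota is free. A \emph{simple game} $G$ on a finite set $E$ is a family of winning sets that is closed under supersets, contains $E$ and omits $\emptyset$. It is \emph{$k$-trade robust} if there is no $j$ with $1\le j\le k$ for which some $j$ winning sets and some $j$ losing sets, with repetitions allowed, have the same sum of indicators. Following \citet{EH}, put
\[
\varepsilon^*(G)=\min_\mu\ \max\{\mu(B)-\mu(A):A\text{ wins and }B\text{ loses}\},
\]
where $\mu$ ranges over the probability measures on $E$.

\begin{cor}[Trade Robust Games]\label{cor:games}
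For $k\ge2$, every $k$-trade robust simple game has $\varepsilon^*\le4800/k$, and some such game has $\varepsilon^*\ge c/k$.
\end{cor}

\begin{proof}
The majorities of the frame in Theorem~\ref{thm:lower} with $m=2k$ form a simple game. By complementing its losing sets, a trade of length $j$ gives a violation of length $2j$. So the game is $k$-trade robust. The frame is tie-free and has positive defect $\delta$, so $\varepsilon^*=2\delta\ge c/k$.

Now let $G$ be $k$-trade robust. It cannot have both a complementary pair of winning sets and a complementary pair of losing sets. The dual game, whose winning sets are the complements of the losing sets, is also $k$-trade robust and has the same $\varepsilon^*$. We may therefore assume that no two complementary sets both lose.

Form the tie-free frame on $E\cup\{*\}$ whose majorities are the sets $A\cup\{*\}$ with $A$ winning and the sets $E\setminus B$ with $B$ losing. By our assumption, its majorities are closed under supersets. Suppose it has a violation of length $j\le k$. Write the sequence twice, and enlarge its members until every voter is covered exactly $j$ times. Then exactly $j$ members contain $*$, and we obtain a trade of length $j$ in $G$. This is impossible, so the frame is $k$-coherent.

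Let $\varepsilon=600/k$. Since $\varepsilon^*\le1$, we may assume $\varepsilon\le\frac14$. Theorem~\ref{thm:upper} gives a probability measure $\mu$ on $E\cup\{*\}$ with $\mu(B)-\mu(A)\le2\varepsilon$ whenever $A$ wins and $B$ loses. As $E$ is a majority, this measure also has $\mu(E)\ge\frac14$. Conditioning on $E$ gives $\varepsilon^*(G)\le8\varepsilon$.
\end{proof}

\section{Conclusion and Future Directions}

The examples of \citet{MPb} can be strengthened from failures of tie-breaking to failures by a positive amount. Among finite frames coherent up to length $m$, the largest such amount has order exactly $1/m$. Thus coherence up to length $\Theta(1/\varepsilon)$ is necessary and sufficient to guarantee a measure accurate to within $\varepsilon$ on all finite electorates. In particular, no finite set of sound sentences guarantees even defect zero. Three questions are left open by our arguments.

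\begin{enumerate}
\item \textbf{The Constant.} We have not optimized either constant, and our value of $c$ is extremely small. Does $m$ times the supremum in Theorem~\ref{thm:upper} converge, and to what?

\item \textbf{The Exponent for Quotients.} For $s\ge16$, consider the frames whose quotients with at most $s$ voters are all measurable. Theorems~\ref{thm:lower} and~\ref{thm:merge} place the supremum of their defects between $c\,s^{-250}$ and $51/s$. The true exponent would determine the leading constant in Corollary~\ref{cor:logic}.

\item \textbf{Relative Error at Small Quotas.} Corollary~\ref{cor:games} measures the error against the total weight. The critical threshold value \citep{GHS,FK} measures it against the lightest winning set, which may be far lighter. Is that value $1+O(1/k)$ for every $k$-trade robust simple game? Our frames show that no better order is possible.
\end{enumerate}

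\end{document}
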